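# Language Learning With One Negative Example

Claude

*Autonomous unpublished manuscript*

**Abstract**

Baliga, Case and Jain studied Gold-style learning from a text mixed with negative examples, which are arbitrary except that they include a finite core depending on the language. They proved that, with cores of unbounded size, one machine learns every recursively enumerable language behaviorally correctly up to finitely many anomalies. We show that cores of size one suffice, which is optimal. We also show that one further core element turns explanatory learning with finitely many anomalies into exact behaviorally correct learning, and that this element cannot be saved. In the opposite direction, one negative example cannot always remove two anomalies if convergence to a single grammar is required. These results settle all four numbered open problems of Baliga, Case and Jain, and determine every inclusion between their criteria for finite and open negative information. Finally, each additional core element can yield an unbounded gain in speed.

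## 1 Introduction

In Gold's model [7], a machine reads an enumeration of a language and has to arrive at a grammar for it in the limit. Positive data never contradict a conjecture that is too large. It is therefore natural to ask how few negative examples are needed to overcome this obstacle.

Building on work of Shinohara [14] and Motoki [12], Baliga, Case and Jain [2] gave two formulations of this question. In both, each language is assigned a finite *core* of non-elements. With *finite* negative information (**NegF**), the learner receives exactly the core. With *open* negative information (**NegO**), the core may be hidden among any other negative examples, even infinitely many. Later work is surveyed in [8]. It includes the different model of [9], where counterexamples are given in response to conjectures.

The universal learning theorem of [2] for open information (Theorem 38 there) states that the class $\mathcal E$ of all r.e. languages is in $\mathbf{NegO}^*\mathbf{TxtBc}^*$. Its core for $L$ has a counterexample for every grammar that precedes the least grammar for $L$ and generates a non-element of $L$. Thus there is no uniform bound on the size of the cores. Our main result, Theorem 9, is

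$$\mathcal E\in\mathbf{NegO}^1\mathbf{TxtBc}^*.$$

Section 6 of [2] poses four problems, (a)–(d). To our knowledge none has been answered before. Problem (b) asks whether any finite bound on the cores suffices in the theorem above.

In Section 3 we answer problem (a) negatively by proving $\mathbf{TxtEx}^2\not\subseteq\mathbf{NegF}^1\mathbf{TxtEx}$. This strengthens the theorem of [2] that $\mathcal E\notin\mathbf{NegF}^1\mathbf{TxtEx}$.

In Section 4 we prove the main result. We then answer problems (d) and (c) affirmatively: for all $i\ge1$ and $j\ge 0$,

$$\mathbf{NegO}^i\mathbf{TxtEx}^*\subset\mathbf{NegO}^{i+1}\mathbf{TxtBc}
\quad\text{and}\quad
\mathbf{NegO}^i\mathbf{TxtEx}^{2j+1}\not\subseteq\mathbf{NegO}^i\mathbf{TxtBc}^j .$$

The section ends with a complete comparison of the criteria.

The learner behind the main result uses two earlier ideas. One is Angluin's method of tell-tale sets [1]. The other comes from language generation, where Kleinberg and Mullainathan [10] arrange the relevant consistent languages in a chain. Li, Han, Jiang and Gao [11, Corollary 5.1] obtain such a chain from finite witness sets of the kind we use. Our use of the chain is to place one negative example that refutes all its incorrect members at once.

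In Section 5 we extend the speed advantage of [2, Theorem 51] from the first core element to every later one. Section 6 lists two remaining questions.

## 2 Preliminaries

### 2.1 Notation

We follow [2, 13]. $N$ is the set of natural numbers, and $\mathrm{Odd}$ is the set of odd ones. The letters $a,b,c,d$ range over $N\cup\{*\}$, where $n<*$ for all $n\in N$. The symbol $\subset$ denotes proper inclusion, $\overline L=N-L$, and $\max(\emptyset)=0$. We write $A=^nB$ if $A$ and $B$ differ in at most $n$ elements, and $A=^*B$ if they differ in finitely many. "Almost all" means all but finitely many. $D_t$ is the finite set with canonical index $t$, and $\langle\cdot,\cdot\rangle$ is a recursive pairing function.

$W_e$ is the r.e. set with grammar $e$ in a fixed acceptable numbering, and $W_e^s$ is the finite part of it enumerated within $s$ steps. $K$ is the halting problem, and $K^s$ is defined likewise.

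We use two standard facts. By the *recursion theorem*, every recursive $h$ has infinitely many $e$ with $W_e=W_{h(e)}$ [13]. By the *limit lemma*, every total $K$-recursive $F$ has the form $F(x)=\lim_s f(x,s)$ with $f$ recursive [15].

### 2.2 Learning Machines

A *text* is an infinite sequence $T$ over $N\cup\{\#\}$. It is a text *for* $\mathrm{content}(T)$, the set of numbers occurring in it. $T[n]$ is its initial segment of length $n$. SEQ is the set of finite sequences over $N\cup\{\#\}$, and $\sigma,\tau$ range over SEQ. We write $|\sigma|$ for length and $\sigma\subseteq\tau$ for extension.

A *learning machine* is a total recursive map from SEQ to $N$. In Definition 2 it takes a finite set, given by canonical index, as a second argument.

### 2.3 Identification Paradigms

A sequence of grammars $(p_n)$ is $\mathbf{Ex}^a$*-correct* for $L$ if it converges to some $p$ with $W_p=^aL$. It is $\mathbf{Bc}^a$*-correct* for $L$ if $W_{p_n}=^aL$ for almost all $n$. An anomaly bound $a=0$ is usually omitted. Below, $\mathbf I$ stands for $\mathbf{Ex}^a$ or $\mathbf{Bc}^a$.

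**Definition 1** [5, 7] $\mathbf M$ $\mathbf{TxtI}$*-identifies* $L$ if $(\mathbf M(T[n]))_n$ is $\mathbf I$-correct for $L$ on every text $T$ for $L$.

**Definition 2** [2] $\mathbf M$ $\mathbf{NegF}^b\mathbf{TxtI}$*-identifies* $L$ if there is $S\subseteq\overline L$ with $\mathrm{card}(S)\le b$ such that $(\mathbf M(T[n],S))_n$ is $\mathbf I$-correct for $L$ on every text $T$ for $L$.

For $b=*$, the condition on $S$ means that it is finite. To mix positive and negative examples in one sequence, put

$$\mathrm{Pos}(\sigma)=\{x\mid 2x\in\mathrm{content}(\sigma)\},\qquad \mathrm{Neg}(\sigma)=\{x\mid 2x+1\in\mathrm{content}(\sigma)\},$$

and similarly for texts. We call $T$ a *presentation* of $L$ if $\mathrm{Pos}(T)=L$ and $\mathrm{Neg}(T)\subseteq\overline L$. It is an $S$*-presentation* if also $S\subseteq\mathrm{Neg}(T)$.

**Definition 3** [2] $\mathbf M$ $\mathbf{NegO}^b\mathbf{TxtI}$*-identifies* $L$ if there is $S\subseteq\overline L$ with $\mathrm{card}(S)\le b$ such that $(\mathbf M(T[n]))_n$ is $\mathbf I$-correct for $L$ on every $S$-presentation $T$ of $L$.

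In Definitions 2 and 3, such an $S$ is a *core* for $L$. The name of a criterion also denotes the collection of all $\mathcal L\subseteq\mathcal E$ whose members are identified by one machine under that criterion.

### 2.4 Some Known Results

Parts (a)–(g) below are from [2], with their original numbers in parentheses. Part (h) is due to Case and Lynes [5]. We need these results only for comparing criteria.

**Theorem 4** *The following hold for all $n,j\in N$ and all $a$.*

(a) *With core bound $0$, Definitions 2 and 3 give the class $\mathbf{TxtI}$* (Propositions 18, 30).

(b) *$\mathcal E$ belongs to $\mathbf{NegF}^2\mathbf{TxtEx}$, $\mathbf{NegF}^1\mathbf{TxtEx}^1$ and $\mathbf{NegF}^1\mathbf{TxtBc}$* (Theorems 23–25).

(c) *$\mathbf{TxtEx}^1\cup\mathbf{NegO}^*\mathbf{TxtEx}\subseteq\mathbf{NegF}^1\mathbf{TxtEx}$* (Theorems 22, 37).

(d) *$\mathbf{NegF}^1\mathbf{TxtEx}$ is included in none of $\mathbf{TxtBc}^*$, $\mathbf{NegO}^*\mathbf{TxtBc}^n$, $\mathbf{NegO}^*\mathbf{TxtEx}^*$* (Theorem 21, Corollary 36).

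(e) *$\mathbf{TxtEx}^{n+1}\not\subseteq\mathbf{NegO}^*\mathbf{TxtEx}^n$, $\mathbf{TxtBc}^{n+1}\not\subseteq\mathbf{NegO}^*\mathbf{TxtBc}^n$, and $\mathbf{TxtBc}\not\subseteq\mathbf{NegO}^*\mathbf{TxtEx}^*$* (Theorems 33–35).

(f) *$\mathbf{NegO}^1\mathbf{TxtEx}\not\subseteq\mathbf{TxtBc}^*$, and $\mathbf{NegO}^{n+1}\mathbf{TxtEx}$ is included in neither $\mathbf{NegO}^n\mathbf{TxtEx}^*$ nor $\mathbf{NegO}^n\mathbf{TxtBc}^j$* (Theorems 39, 40, 43).

(g) *$\mathbf{NegO}^a\mathbf{TxtEx}^{2j}\subseteq\mathbf{NegO}^a\mathbf{TxtBc}^j$ and $\mathbf{NegO}^*\mathbf{TxtEx}^*\subseteq\mathbf{NegO}^*\mathbf{TxtBc}$* (Theorem 46, Corollary 48).

(h) *$\mathbf{TxtEx}^{2j+1}\not\subseteq\mathbf{TxtBc}^j$.*

## 3 Finite Negative Information

By Theorem 4(c), one negative example compensates for one anomaly. The next theorem shows that it does not compensate for two. The same class rules out the other ways of enlarging the left side of Theorem 4(c).

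**Theorem 5** $(\mathbf{TxtEx}^2\cap\mathbf{TxtBc}\cap\mathbf{NegO}^1\mathbf{TxtEx}^1)-\mathbf{NegF}^1\mathbf{TxtEx}\ne\emptyset$.

PROOF. Let $\mathcal L$ consist of the languages $L\neq N$ for which some $e$ satisfies the following four conditions.

(i) $\min(\overline L)=2e$.

(ii) $W_e\subseteq L$ and $\mathrm{card}(L-W_e)\le2$.

(iii) $L-W_e$ has at most one even element.

(iv) If $\mathrm{Odd}\not\subseteq L$, then $W_e\ne L$.

By (i), $e$ can be found in the limit from the positive data. Conjecturing $e$ shows $\mathcal L\in\mathbf{TxtEx}^2$. Conjecturing the union of $W_e$ with the data seen shows $\mathcal L\in\mathbf{TxtBc}$.

For $\mathbf{NegO}^1\mathbf{TxtEx}^1$, let the core consist of one odd non-element if there is any, and let it be empty otherwise. While $\mathrm{Neg}(\sigma)$ has no odd element, output a grammar for $W_e\cup\mathrm{Odd}$, computed from the current value of $e$. Afterwards output a grammar for $W_e\cup\{x\}$, computed from $e$ and $x=\min(\mathrm{Pos}(\sigma)-W_e^{|\sigma|})$. (Take $x=0$ if this set is empty.) If $\mathrm{Odd}\subseteq L$, the final grammar has at most one anomaly by (ii) and (iii). Otherwise $x$ converges to $\min(L-W_e)$ by (iv), and at most one anomaly remains by (ii).

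Now let $\mathbf M$ be any machine of the kind used in Definition 2. We construct $L\in\mathcal L$ on which it fails. As in [2, Theorem 26], we let $\mathbf M$ stabilize on each possible core in turn. We then defeat its conjecture at one fresh number, called a *marker*. Deleting the marker from $L$ creates a new possible core. Keeping it costs one anomaly but creates no core, and this can happen only twice.

The following procedure has a parameter $e$ and uses the oracle $K$. Each of its questions is $\Sigma_1$ and is put as a membership query to $K$. It maintains a sequence $\sigma$, a finite set $X$, and a queue $Q$ of possible cores. Initially $\sigma$ is empty, $X=\{2e\}$, and $Q$ has the two entries $\emptyset$ and $\{2e\}$.

**Begin stage $s$**

1. Append $s$ to $\sigma$ if $s\notin X$, and append $\#$ otherwise. If $Q$ is empty, go to stage $s+1$. Otherwise remove the first entry $S$ of $Q$.

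2. Ask whether some $\tau\supseteq\sigma$ satisfies $\mathrm{content}(\tau)\cap X=\emptyset$ and $\mathbf M(\tau,S)\ne\mathbf M(\sigma,S)$. If so, replace $\sigma$ by the first such $\tau$ in a fixed enumeration of SEQ, put $S$ at the end of $Q$, and go to stage $s+1$.

3. Otherwise $S$ is *retired*. Choose as marker the least $y$ such that:
   - $y$ exceeds $s$, $2e$, all earlier markers, and all elements of $\mathrm{content}(\sigma)$;
   - every query answered positively so far belongs to $K^y$;
   - $y$ is even if no marker has yet been spared in step 4, and odd otherwise.

4. Ask whether $y\in W_{\mathbf M(\sigma,S)}$. If so, $y$ is *deleted*: add $y$ to $X$ and put $\{y\}$ at the end of $Q$. If not, $y$ is *spared*. Go to stage $s+1$.

**End stage $s$**

Let $Y_e$ be the set of all markers chosen.

**Claim 6** *$\overline{Y_e}$ is r.e., uniformly in $e$.*

PROOF. Given $y$, simulate stages $0,\dots,y-1$ with the queries answered by $K^y$. The simulation is effective. It terminates because its positive answers are true. We show that $y\in Y_e$ if and only if

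(α) the simulation chooses $y$ as a marker, and

(β) every query that it answers negatively before this choice lies outside $K$.

If (α) and (β) hold, the simulation agrees with the true run up to the choice of $y$. Conversely, a true marker $y$ is chosen at a stage below $y$, and by step 3 the set $K^y$ answers all earlier queries correctly. Hence (α) and (β) hold. Since (α) is decidable and (β) is co-r.e., the claim follows. ■ (Claim 6)

By Claim 6 and the recursion theorem, fix $e$ with $W_e=N-(\{2e\}\cup Y_e)$. Let $L$ consist of the numbers that never enter $X$. Then $L$ is the disjoint union of $W_e$ and the set of spared markers, and (i) holds.

From one stage to the next, the length of $Q$ drops by one if a marker is spared and is otherwise unchanged. So at most two markers are spared, which gives (ii). A second spared marker is odd, which gives (iii). An odd marker is chosen only after some marker has been spared, which gives (iv). Thus $L\in\mathcal L$.

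Let $T$ be the union of the successive values of $\sigma$. The sets $\mathrm{content}(\sigma)$ and $X$ remain disjoint, and step 1 supplies every element of $L$. So $T$ is a text for $L$. Every $S\subseteq\overline L$ with $\mathrm{card}(S)\le1$ enters $Q$ at some time. Fix such an $S$.

*Case 1:* $S$ is never retired. Then it reaches the front of $Q$ infinitely often, and each time step 2 forces a change of conjecture. Hence $\mathbf M(T[n],S)$ does not converge.

*Case 2:* $S$ is retired, with current sequence $\sigma$ and marker $y$. The negative answer in step 2 implies that $\mathbf M(T[n],S)$ converges to $p=\mathbf M(\sigma,S)$. By step 4, $y\in W_p$ if and only if $y\notin L$. Hence $W_p\ne L$.

So $L$ has no core of size at most one. ■ (Theorem 5)

Consequently, the inclusion proposed in problem (a) of [2] fails for every anomaly bound $i\ge2$.

## 4 Open Negative Information

### 4.1 Learning All Recursively Enumerable Languages

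A language may have many incomparable supersets with smaller indices, and no single example need refute them all. The following learner can stabilize only on supersets that lie on one chain.

**Lemma 7** *Let $U_0,U_1,\dots$ be sets such that "$x\in U_e$" is decidable with an oracle $A$. There is an $A$-recursive $F:\mathrm{SEQ}\to N$ with the following property. For each $L$ in the list there are $e_0<\dots<e_r$ with*

$$U_{e_0}\supseteq U_{e_1}\supseteq\dots\supseteq U_{e_r}=L$$

*such that, on every presentation $T$ of $L$, $F$ converges to the least $e_p$ for which $U_{e_p}\cap\mathrm{Neg}(T)=\emptyset$.*

PROOF. Put

$$Z_e=\{\min(U_e-U_k)\mid k<e\text{ and }U_e\not\subseteq U_k\}.$$

This is a finite subset of $U_e$. The relation $x\in Z_e$ is $A$-decidable, since it depends only on the elements up to $x$ of $U_0,\dots,U_e$. Say that $e$ *fits* $\sigma$ if

$$\{x\in Z_e\mid x\le|\sigma|\}\subseteq\mathrm{Pos}(\sigma)\subseteq U_e\quad\text{and}\quad U_e\cap\mathrm{Neg}(\sigma)=\emptyset.$$

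Let $F(\sigma)$ be the least $e\le|\sigma|$ that fits $\sigma$, or $0$ if there is none.

Let $m$ be least with $U_m=L$. Let $e_0<\dots<e_r$ be those $e\le m$ for which $Z_e\subseteq L\subseteq U_e$. Then $e_r=m$. Suppose $k<e$ are two of these indices and $U_e\not\subseteq U_k$. Then

$$\min(U_e-U_k)\in Z_e\subseteq L\subseteq U_k,$$

which is impossible. So the sets form a decreasing chain.

Let $T$ be a presentation of $L$, and let $e\le m$. If $Z_e\not\subseteq L$, or $L\not\subseteq U_e$, or $U_e$ meets $\mathrm{Neg}(T)$, then a single number witnesses this, and $e$ fits only finitely many $T[n]$. Otherwise $e$ fits every $T[n]$. The latter case occurs exactly for the $e_p$ with $U_{e_p}\cap\mathrm{Neg}(T)=\emptyset$, and $m$ is one of them. Hence $F$ converges to the least of them. ■

**Corollary 8** *There is a $K$-recursive $F$ such that every $L\in\mathcal E$ has a set $S_L\subseteq\overline L$, of size at most one, for which $F$ converges to a grammar for $L$ on every $S_L$-presentation of $L$.*

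PROOF. Apply Lemma 7 with $U_e=W_e$ and $A=K$. If $W_{e_0}=L$, take $S_L=\emptyset$. Otherwise let $p$ be greatest with $W_{e_p}\ne L$, and take $S_L=\{y\}$ for any $y\in W_{e_p}-L$. This $y$ lies in all of $W_{e_0},\dots,W_{e_p}$. ■

With $A=\emptyset$, the same argument learns any indexed family of recursive languages exactly, with cores of size at most one. That special case belongs to the setting of Motoki [12], and we claim no priority for it.

We now remove the oracle and obtain the main theorem. Whenever a negative example is needed, there are infinitely many to choose from.

**Theorem 9** $\mathcal E\in\mathbf{NegO}^1\mathbf{TxtBc}^*$. *Moreover, one machine has the following properties for every $L\in\mathcal E$.*

(a) *Either $\emptyset$ is a core for $L$, or $\{y\}$ is a core for $L$ for infinitely many $y$.*

(b) *On every presentation of $L$, almost all conjectures generate supersets of $L$.*

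PROOF. Take $F$ from Lemma 7 with $U_e=W_e$ and $A=K$. Write $F(\sigma)=\lim_sf(\sigma,s)$ with $f$ recursive. We take a union over the approximations, a device also used in [2, Theorem 38]. Define $\mathbf M$ by

$$W_{\mathbf M(\sigma)}=\bigcup_s W^s_{f(\sigma,s)}.$$

For fixed $\sigma$, only finitely many $s$ have $f(\sigma,s)\ne F(\sigma)$, and each of them contributes a finite set. Therefore

$$W_{F(\sigma)}\subseteq W_{\mathbf M(\sigma)}=^*W_{F(\sigma)}.\tag{1}$$

Fix $L$ and its chain $W_{e_0}\supseteq\dots\supseteq W_{e_r}=L$. On every presentation of $L$, $F$ converges to some $e_q$. With (1), this gives (b).

If $W_{e_0}=^*L$, then every member of the chain is a finite variant of $L$, and $\emptyset$ is a core by (1). Otherwise let $p$ be greatest such that $W_{e_p}-L$ is infinite, and let $y$ be any element of this difference. On a $\{y\}$-presentation, $F$ converges to some $e_q$ with $q>p$, so $W_{e_q}=^*L$. By (1), $\{y\}$ is a core. ■

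No parameter of Theorem 9 can be improved. By Theorem 4(f), the core bound cannot be $0$. By Theorem 4(e), $\mathbf{Bc}^*$ cannot be replaced by $\mathbf{Ex}^*$ or by any $\mathbf{Bc}^n$, even with unbounded cores.

### 4.2 Removing Anomalies

Theorem 45 of [2] states that $\mathbf{TxtEx}^*\subset\mathbf{NegO}^1\mathbf{TxtBc}$. Its proof takes as core the largest wrong element generated by the final grammar. When the learner already uses open information, that grammar may depend on the extra negative examples, so the core cannot be chosen in this way.

Instead we use Corollary 8 to bound the wrong elements with the help of $K$. The next lemma makes such a bound available to a learner without an oracle.

**Lemma 10** *Let $\beta:\mathrm{SEQ}\to N$ be $K$-recursive. There is a function $\gamma:\mathrm{SEQ}\to N$ such that*

(a) *the relation $x>\gamma(\sigma)$ is r.e., and*

(b) *if $\beta$ is bounded on the initial segments of a text $T$, then $\gamma(T[n])=\max_k\beta(T[k])$ for almost all $n$.*

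PROOF. Write $\beta(\tau)=\lim_sg(\tau,s)$ with $g$ recursive. Say that $\tau$ is *settled at* $n$ if $g(\tau,s)=g(\tau,n)$ for all $s\ge n$. Put

$$\gamma(\sigma)=\max\{g(\tau,|\sigma|)\mid\tau\subseteq\sigma\text{ and }\tau\text{ is settled at }|\sigma|\}.$$

Then $x>\gamma(\sigma)$ holds if and only if $x>0$ and each $\tau\subseteq\sigma$ either satisfies $g(\tau,|\sigma|)<x$ or is not settled at $|\sigma|$. This is a finite conjunction of r.e. conditions, which proves (a).

Every value counted in $\gamma(T[n])$ equals some $\beta(T[k])$. Each fixed $T[k]$ is counted for almost all $n$. This proves (b). ■

**Theorem 11** *For all $i\in N$, $\mathbf{NegO}^i\mathbf{TxtEx}^*\subset\mathbf{NegO}^{i+1}\mathbf{TxtBc}$.*

PROOF. Suppose $\mathbf M$ $\mathbf{NegO}^i\mathbf{TxtEx}^*$-identifies $\mathcal L$. Take $F$ and the sets $S_L$ from Corollary 8. The function

$$\beta(\sigma)=\max\{x\le|\sigma|\mid x\in W_{\mathbf M(\sigma)}-W_{F(\sigma)}\}$$

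is $K$-recursive. Take $\gamma$ from Lemma 10. By Lemma 10(a), there is a machine $\mathbf M'$ with

$$W_{\mathbf M'(\sigma)}=\mathrm{Pos}(\sigma)\cup\{x\in W_{\mathbf M(\sigma)}\mid x>\gamma(\sigma)\}.$$

Let $L\in\mathcal L$ have core $S$ with respect to $\mathbf M$. We show that $S\cup S_L$, which has at most $i+1$ elements, is a core with respect to $\mathbf M'$.

Let $T$ be an $(S\cup S_L)$-presentation of $L$. On $T$, $\mathbf M$ converges to some $p$ with $W_p=^*L$, and $F$ converges to a grammar for $L$. Hence $\beta(T[n])=\max(W_p-L)$ for almost all $n$. By Lemma 10(b), $\gamma(T[n])$ converges to some $m\ge\max(W_p-L)$.

The set $V=\{x\in W_p\mid x>m\}$ is thus a subset of $L$, and $L-V$ is finite. For almost all $n$ we obtain $W_{\mathbf M'(T[n])}=\mathrm{Pos}(T[n])\cup V=L$.

The inclusion is proper by Theorem 4(e). ■

The added set $S_L$ depends only on $L$. The same negative example therefore corrects every such learner of $L$.

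Without an additional example, Theorem 4(g) halves the number of anomalies. The next theorem shows that nothing better is possible.

**Theorem 12** *For all $i,j\in N$, $\mathbf{NegO}^i\mathbf{TxtEx}^{2j+1}-\mathbf{NegO}^i\mathbf{TxtBc}^j\ne\emptyset$.*

PROOF. The case $i=0$ is Theorem 4(h), so let $i\ge1$. We adapt the construction of [2, Theorem 43] to force a learner to spend its whole core on one block. The argument of Case and Lynes [5] then applies.

Partition the even numbers into *blocks*

$$B_t=\{2(it+r)\mid r<i\},\qquad t\in N.$$

Let $\mathcal L$ consist of the $L$ for which there is a greatest $t$ with $B_t\cap L=\emptyset$, and $W_t=^{2j+1}L$ for this $t$. Consider the machine that outputs the greatest $t$ with $B_t\subseteq\mathrm{Neg}(\sigma)$, or $0$ if there is none. With the last missing block as core, it shows that $\mathcal L\in\mathbf{NegO}^i\mathbf{TxtEx}^{2j+1}$.

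Suppose $\mathbf M$ $\mathbf{NegO}^i\mathbf{TxtBc}^j$-identifies $\mathcal L$. Given $e$, call $\sigma$ *admissible* if $\mathrm{Pos}(\sigma)\cap\mathrm{Neg}(\sigma)=\emptyset$ and $B_e$ is the one and only block included in $\mathrm{Neg}(\sigma)$. Start with a sequence $\sigma_0$ having $\mathrm{Pos}(\sigma_0)=\emptyset$ and $\mathrm{Neg}(\sigma_0)=B_e$.

**Begin stage $s$**

1. Search for an admissible $\tau\supseteq\sigma_s$ and a set $P$ of $j+1$ odd numbers with
$$P\subseteq W_{\mathbf M(\tau)}-(\mathrm{Pos}(\tau)\cup\mathrm{Neg}(\tau)).$$

2. If they are found, extend $\tau$ to $\sigma_{s+1}$ with
$$\mathrm{Neg}(\sigma_{s+1})=\mathrm{Neg}(\tau)\cup P,\qquad \mathrm{Pos}(\sigma_{s+1})=\mathrm{Pos}(\tau)\cup(\{s\}-\mathrm{Neg}(\sigma_{s+1})).$$
Go to stage $s+1$.

**End stage $s$**

Every $\sigma_s$ that is defined is admissible. By the recursion theorem, fix $e$ such that $W_e$ is the union of the sets $\mathrm{Pos}(\sigma_s)$.

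*Case 1:* Every stage terminates.

Then $T=\bigcup_s\sigma_s$ is a presentation of $W_e$ with $\mathrm{Neg}(T)=\overline{W_e}$. The only block disjoint from $W_e$ is $B_e$, so $W_e\in\mathcal L$. Every possible core is included in $\mathrm{Neg}(T)$. Yet each stage gives a new initial segment of $T$ on which $\mathbf M$ makes at least $j+1$ errors, a contradiction.

*Case 2:* Some stage $s$ does not terminate.

Put $\sigma=\sigma_s$. Since the search fails,

$$W_{\mathbf M(\tau)}\cap\mathrm{Odd}\text{ is finite for every admissible }\tau\supseteq\sigma.\tag{2}$$

By the recursion theorem, choose $t>e$ such that $B_t$ is disjoint from $\mathrm{Pos}(\sigma)\cup\mathrm{Neg}(\sigma)$ and

$$W_t=N-(\mathrm{Neg}(\sigma)\cup B_t).$$

Write $H=W_t$. Call $Y$ *small* if it consists of at most $2j+1$ odd elements of $H-\mathrm{Pos}(\sigma)$. For small $Y$, the blocks disjoint from $H-Y$ are exactly $B_e$ and $B_t$. So $H-Y\in\mathcal L$.

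**Claim 13** *For every small $Y$, $B_t$ is a core for $H-Y$ with respect to $\mathbf M$.*

PROOF. Let $S$ be a core of size at most $i$. Then $S\subseteq\mathrm{Neg}(\sigma)\cup B_t\cup Y$. Suppose $B_t\not\subseteq S$. Then $B_e$ is the only block included in $\mathrm{Neg}(\sigma)\cup S$. Extend $\sigma$ to a presentation $T$ of $H-Y$ with $\mathrm{Neg}(T)=\mathrm{Neg}(\sigma)\cup S$. All initial segments of $T$ extending $\sigma$ are admissible. By (2), none of the corresponding conjectures generates a finite variant of the cofinite set $H-Y$. This contradicts the choice of $S$. Hence $B_t\subseteq S$, and $S=B_t$ by cardinality. ■ (Claim 13)

We finish with a locking sequence argument [3]. There is $\tau\supseteq\sigma$ with $\mathrm{Pos}(\tau)\subseteq H$ and $\mathrm{Neg}(\tau)=\overline H$ such that

$$W_{\mathbf M(\tau')}=^jH\quad\text{whenever }\tau'\supseteq\tau,\ \mathrm{Pos}(\tau')\subseteq H,\ \mathrm{Neg}(\tau')=\overline H.\tag{3}$$

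Otherwise we could alternately pass to an extension violating (3) and supply the next element of $H$. That would give a $B_t$-presentation of $H$ on which $\mathbf M$ fails, contrary to Claim 13 with $Y=\emptyset$.

Choose a set $Y$ of $2j+1$ odd elements of $H-\mathrm{Pos}(\tau)$. Extend $\tau$ to a presentation of $H-Y$ with negative part $\overline H$. By (3) and Claim 13, almost all conjectures on it are within $j$ anomalies of both $H$ and $H-Y$. This is impossible, as $\mathrm{card}(Y)=2j+1$. ■ (Theorem 12)

### 4.3 Comparison of the Criteria

Write $\mathrm{EX}(c,a)$ for $\mathbf{NegO}^c\mathbf{TxtEx}^a$ and $\mathrm{BC}(c,a)$ for $\mathbf{NegO}^c\mathbf{TxtBc}^a$. By Theorems 4(a), 4(b) and 9, every **NegF** class other than $\mathbf{NegF}^1\mathbf{TxtEx}$ equals some $\mathrm{EX}(0,a)$, some $\mathrm{BC}(0,a)$, or $\mathrm{BC}(1,*)$. The next theorem therefore decides all inclusions between the classes of Definitions 1–3. We put $2\cdot *=*$.

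**Theorem 14** *For all $a,b,c,d\in N\cup\{*\}$, the following hold.*

(a) *$\mathrm{EX}(c,a)\subseteq\mathrm{EX}(d,b)$ iff $c\le d$ and $a\le b$. The inclusion $\mathrm{BC}(c,a)\subseteq\mathrm{EX}(d,b)$ never holds.*

(b) *$\mathrm{BC}(c,a)\subseteq\mathrm{BC}(d,b)$ iff $[d\ge1$ and $b=*]$ or $[c\le d$ and $a\le b]$.*

(c) *$\mathrm{EX}(c,a)\subseteq\mathrm{BC}(d,b)$ iff $[d\ge1$ and $b=*]$, or $d=*$, or $c<d$, or $[c=d$ and $a\le2b]$.*

(d) *$\mathrm{EX}(c,a)\subseteq\mathbf{NegF}^1\mathbf{TxtEx}$ iff $a=0$ or $(c,a)=(0,1)$. The inclusion $\mathrm{BC}(c,a)\subseteq\mathbf{NegF}^1\mathbf{TxtEx}$ never holds.*

(e) *$\mathbf{NegF}^1\mathbf{TxtEx}\subseteq\mathrm{BC}(d,b)$ iff $d\ge1$ and $b=*$. The inclusion $\mathbf{NegF}^1\mathbf{TxtEx}\subseteq\mathrm{EX}(d,b)$ never holds.*

PROOF. The classes grow with both parameters, and $\mathrm{EX}(c,a)\subseteq\mathrm{BC}(c,a)$. Part (a) is already contained in Theorem 4(e),(f). Part (d) follows from Theorems 4(c) and 5. Part (e) follows from Theorems 4(d) and 9.

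For (b) and (c), the case $[d\ge1$ and $b=*]$ is Theorem 9, so exclude it. If $c>d$, both inclusions then fail by Theorem 4(f). Assume $c\le d$.

The inclusion in (b) is immediate for $a\le b$. It fails for $a>b$ by Theorem 4(e).

The inclusion in (c) holds for $d=*$ by Theorem 4(g), and for $c<d$ by Theorem 11. There remains the case $c=d\in N$. If $a\le2b$, the inclusion follows from Theorem 4(g) when $b$ is finite, and is immediate when $b=*$. If $a>2b$, it fails by Theorem 12. ■

## 5 Complexity Advantages of Each Further Example

In this section a machine may also output "?". A *mind change* on $T$ is an $n$ with $?\ne\mathbf M(T[n])\ne\mathbf M(T[n+1])$; see [6]. A subscript on $\mathbf{Ex}$ bounds the number of mind changes on the presentations that contain the core. The case $i=1$ of the following theorem is [2, Theorem 51].

**Theorem 15** *For every $i\ge1$ there is a class $\mathcal L$ such that*

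(a) $\mathcal L\in\mathbf{TxtEx}$,

(b) $\mathcal L\in\mathbf{NegO}^i\mathbf{TxtEx}_0$, *and*

(c) $\mathcal L\notin\bigcup_n\mathbf{NegO}^{i-1}\mathbf{TxtEx}^*_n$.

PROOF. Use the blocks $B_t$ of Theorem 12, and put

$$C_t=\{2\langle t,x\rangle+1\mid x\in N\},\qquad H_t=N-(D_t\cup B_t\cup C_t).$$

Let $\mathcal L=\{H_t\mid D_t\text{ includes no block}\}$. For such $t$, $B_t$ is the only block disjoint from $H_t$. Also $H_t\ne^*H_u$ whenever $t\ne u$.

For (a), conjecture $H_t$ for the least $t$ such that no element of $B_t$ has appeared. For (b), take $B_t$ as core for $H_t$. Output "?" until a complete block $B_t$ has appeared among the negative examples, and conjecture $H_t$ from then on.

For (c), suppose $\mathbf M$ $\mathbf{NegO}^{i-1}\mathbf{TxtEx}^*_n$-identifies $\mathcal L$. We build $\sigma_0\subseteq\sigma_1\subseteq\cdots$ such that $\mathrm{Neg}(\sigma_s)$ includes no block and is disjoint from $\mathrm{Pos}(\sigma_s)$. Let $\sigma_0$ be empty.

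Given $\sigma_s$, choose an odd $z$ and let $t$ satisfy $D_t=\mathrm{Neg}(\sigma_s)\cup\{z\}$. For $z$ large enough, $t$ has not been used before, and $\{z\}\cup B_t\cup C_t$ is disjoint from $\mathrm{Pos}(\sigma_s)\cup\mathrm{Neg}(\sigma_s)$. Then $H_t\in\mathcal L$. Let $S$ be a core for it of size less than $i$.

Extend $\sigma_s$ to a presentation $T_s$ of $H_t$ with negative part $\mathrm{Neg}(\sigma_s)\cup S$. This set lies in $\overline{H_t}$ and has fewer than $i$ elements in $B_t$, so it includes no block. Let $\sigma_{s+1}\supseteq\sigma_s$ be an initial segment of $T_s$ with $W_{\mathbf M(\sigma_{s+1})}=^*H_t$.

The grammars $\mathbf M(\sigma_1),\dots,\mathbf M(\sigma_{n+2})$ are pairwise distinct. Hence $\mathbf M$ makes at least $n+1$ mind changes on $T_{n+1}$, a contradiction. ■

## 6 Open Problems

We have not settled the following questions.

(a) For which oracles $A$ does an $A$-recursive learner $\mathbf{NegO}^1\mathbf{TxtEx}$-identify $\mathcal E$? By Corollary 8, every $A\ge_TK$ suffices.

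(b) The classes in Theorems 5 and 12 are self-referential. Do these separations have robust versions in the sense of Fulk [4]? The corresponding question is raised in [2] for the results proved there.

## References

[1] D. Angluin. Inductive inference of formal languages from positive data. *Information and Control*, 45:117–135, 1980.

[2] G. Baliga, J. Case, and S. Jain. Language learning with some negative information. *Journal of Computer and System Sciences*, 51:273–285, 1995. Result numbers refer to the authors' manuscript.

[3] L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.

[4] M. Fulk. Robust separations in inductive inference. In *31st Annual IEEE Symposium on Foundations of Computer Science*, pages 405–410, 1990.

[5] J. Case and C. Lynes. Machine inductive inference and language identification. In *Proceedings of the 9th International Colloquium on Automata, Languages and Programming*, Lecture Notes in Computer Science 140, pages 107–115. Springer, 1982.

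[6] J. Case and C. Smith. Comparison of identification criteria for machine inductive inference. *Theoretical Computer Science*, 25:193–220, 1983.

[7] E. M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

[8] S. Jain and E. Kinber. Negative data in learning languages. Survey, version of March 2007, www.comp.nus.edu.sg/~sanjay/paps/negsur.pdf.

[9] S. Jain and E. Kinber. Learning languages from positive data and negative counterexamples. *Journal of Computer and System Sciences*, 74:431–456, 2008.

[10] J. Kleinberg and S. Mullainathan. Language generation in the limit. arXiv:2404.06757, 2024.

[11] X. Li, A. Han, J. Jiang, and J. Gao. Characterizing language generation in the limit: finite witnesses and a separation-width hierarchy. arXiv:2609.10525, 2026.

[12] T. Motoki. Inductive inference from all positive and some negative data. *Information Processing Letters*, 39:177–182, 1991.

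[13] H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.

[14] T. Shinohara. *Studies on Inductive Inference from Positive Data*. PhD thesis, Kyushu University, 1986.

[15] J. R. Shoenfield. On degrees of unsolvability. *Annals of Mathematics*, 69:644–653, 1959.
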